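# On Langevin schemes with irregular updating functions and stationary data streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case order of the bias of stochastic gradient Langevin dynamics when the data are dependent and the updating function is merely measurable. The mean field is assumed Lipschitz and dissipative, and the gradient error bounded. The potential need not be convex.

For streams with summable $\beta$-mixing coefficients, the bias at step size $\lambda$ is the response to an explicit drift, up to $O(\lambda)$. It is always $O(\sqrt\lambda)$. It is $O(\lambda)$ for all updating functions of gradient type if and only if every pair $(X_0,X_k)$ of observations is exchangeable. For every other such stream, the worst-case order over $\gamma$-Hölder gradient errors, $0<\gamma<1/2$, is exactly $\lambda^{1/2+\gamma}$. Convex losses, however non-smooth, give $O(\lambda)$.

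We also treat slowly mixing streams. For strongly convex potentials and sufficiently fast polynomial mixing, we obtain the optimal tracking rate $\sqrt\lambda$ with no continuity of the updating function.

## 1 Introduction

Let $U:\mathbb R^d\to\mathbb R$ be a $C^1$ potential with gradient $h$. We wish to draw from the probability

$$\pi(d\theta)\propto e^{-U(\theta)}\,d\theta$$

when $h$ is known only through unbiased observations $H(\theta,X_n)$ along a stationary data stream. Barkhagen, Chau, Moulines, Rásonyi, Sabanis and Zhang [2, 3] analysed the resulting Langevin scheme for Lipschitz, strongly monotone $H$. They obtained an error of order almost $\sqrt\lambda$ in the step size $\lambda$.

In quantile estimation, risk minimization and classification, $H$ is discontinuous although $h$ is regular. We ask how accurate the scheme is when irregular updates are combined with dependent data. We answer this for Lipschitz, dissipative $h$, bounded $H-h$ and $\beta$-mixing streams.

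The answer involves the direction of time. Each observation leaves a small ripple in the density of the iterate, and later observations are correlated with this ripple. The result is a systematic drift whose size can approach $\sqrt\lambda$. For summable mixing coefficients, its effect falls to $O(\lambda)$ if $H$ has bounded variation or more than half a derivative. For gradient-type $H$ of any regularity, the same happens if the two-point laws of the stream are invariant under time reversal, and this condition cannot be weakened.

## 2 Main results

A dot denotes the scalar product in $\mathbb R^d$. We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable and also for the $L^p(\pi)$-norm of a function on $\mathbb R^d$. We set $\langle f,g\rangle:=\int fg\,d\pi$.

Let $X_n$, $n\in\mathbb Z$, be a strictly stationary $\mathbb R^m$-valued process, and let $\xi_n$, $n\ge1$, be i.i.d. standard Gaussian vectors in $\mathbb R^d$. These two processes and the initial value $\theta_0\in L^2$ are independent. For a Borel function $H:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$, consider

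$$\theta^\lambda_0:=\theta_0,\qquad \theta^\lambda_{n+1}:=\theta^\lambda_n-\lambda H(\theta^\lambda_n,X_{n+1})+\sqrt{2\lambda}\,\xi_{n+1}.\tag{1}$$

The same recursion with $h$ in place of $H$ defines $\overline\theta^\lambda_n$.

**Assumption 2.1.** *The function $h=\nabla U$ is $L$-Lipschitz, and $h(\theta)\cdot\theta\ge a|\theta|^2-b$ for some $a,b>0$ and all $\theta$.*

**Assumption 2.2.** *The gradient error $G(\theta,x):=H(\theta,x)-h(\theta)$ satisfies $|G(\theta,x)|\le K$ and $EG(\theta,X_0)=0$ for all $\theta,x$.*

**Example 2.3.** Penalized quantile regression at level $q\in(0,1)$ has $x=(y,z)$ and

$$H(\theta,x)=\theta+(1_{\{y<\theta\cdot z\}}-q)z.$$

Both assumptions hold if the covariate $z$ is bounded and $y$ has a bounded conditional density given $z$. The term $\theta$ may be replaced by any Lipschitz dissipative gradient.

Let $\beta(k)$ be the $\beta$-mixing coefficients of $X$ (see Section 3), with $\beta(0):=1$. We call $X$ *pairwise reversible* if $(X_0,X_k)$ and $(X_k,X_0)$ have the same law for every $k$. Functions of stationary reversible Markov chains have this property.

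Let $P_tg(\theta):=Eg(\theta+\sqrt{2t}\,\xi_1)$ be the heat semigroup. Write $G_x:=G(\cdot,x)$ and $T:=\lfloor1/\lambda\rfloor$, and define

$$v_\lambda:=-\lambda\sum_{k=1}^TE\big[G_{X_k}\operatorname{div}P_{k\lambda}G_{X_0}\big],\qquad r_\lambda:=\lambda\sum_{k=0}^T\beta(k).\tag{2}$$

Let $S_t$ be the semigroup generated by $\mathcal L:=\Delta-h\cdot\nabla$. For $f\in L^2(\pi)$ put $u_f:=\int_0^\infty(S_tf-\pi(f))\,dt$, so that $-\mathcal Lu_f=f-\pi(f)$.

Our first theorem says that the scheme samples like a Langevin diffusion with the additional drift $v_\lambda$.

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold. There are $\lambda_0,c,C>0$, depending only on $d,U,K$, with the following property. For each $\lambda\le\lambda_0$ there is a probability $\pi_\lambda$, with density in $L^2(\pi)$, such that*

$$W_2(\mathrm{Law}(\theta_n^\lambda),\pi_\lambda)+\|\mathrm{Law}(\theta_n^\lambda)-\pi_\lambda\|_{TV}\le C(1+E|\theta_0|^2)e^{-c\lambda n},\quad n\in\mathbb N,\tag{3}$$

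*and, for all $f\in L^2(\pi)$,*

$$\Big|\pi_\lambda(f)-\pi(f)-\int v_\lambda\cdot\nabla u_f\,d\pi\Big|\le Cr_\lambda\|f\|_2.\tag{4}$$

We measure the bias by

$$\mathcal D_\lambda:=\|d\pi_\lambda/d\pi-1\|_2 .$$

The relative entropy of $\pi_\lambda$ with respect to $\pi$ is at most $\mathcal D_\lambda^2$. Their total variation and $W_2$ distances are at most $C\mathcal D_\lambda$; see Section 4.

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold. For $\lambda\le\lambda_0$,*

$$\mathcal D_\lambda\le C\lambda\Big(1+\sum_{k=1}^T\beta(k)\,w(k\lambda)\Big)\tag{5}$$

*in each of the following cases, with $C$ depending only on $d,U,K$ and the constants $M,\gamma$ below.*

*(i) For some $\gamma\in[0,1]$, $|G(\theta,x)-G(\theta',x)|\le M|\theta-\theta'|^\gamma$ for all $\theta,\theta',x$. Here $w(t):=1+\int_t^1s^{\gamma-3/2}ds$. The choice $\gamma=0$ is always available.*

*(ii) For all $i,\theta,x$, the $i$-th coordinate of $G(\theta+se_i,x)$ has total variation at most $M$ over $s\in[0,1]$, where $e_i$ is the $i$-th unit vector. Here $w:=1$.*

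*(iii) The stream is pairwise reversible, and each $H(\cdot,x)$ is a.e. the gradient of a locally Lipschitz function. Here $w:=1$.*

*In particular, suppose $\sum_k\beta(k)<\infty$. Then $\mathcal D_\lambda=O(\lambda)$ in cases (ii) and (iii). In case (i), $\mathcal D_\lambda$ is $O(\lambda^{1/2+\gamma})$ for $\gamma<1/2$, $O(\lambda|\ln\lambda|)$ for $\gamma=1/2$, and $O(\lambda)$ for $\gamma>1/2$.*

Case (ii) holds whenever

$$(\theta-\theta')\cdot(H(\theta,x)-H(\theta',x))\ge-L'|\theta-\theta'|^2$$

for some $L'\geq0$. Indeed, $s\mapsto G^i(\theta+se_i,x)+(L+L')s$ is then nondecreasing, so we may take $M=2K+2(L+L')$. This covers subgradients of convex and weakly convex losses, and in particular Example 2.3.

The next result shows that (i) is sharp for *every* stream with summable coefficients that is not pairwise reversible.

**Theorem 2.6.** *Let $\sum_k\beta(k)<\infty$ and suppose that $X$ is not pairwise reversible. Let $d=1$ and $U(\theta)=\theta^2/2$. For each $\gamma\in(0,1/2)$ there is $H$ satisfying Assumption 2.2 and condition (i) such that*

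$$\limsup_{\lambda\to0}\ \lambda^{-1/2-\gamma}\,\Big|\int\theta\,\pi_\lambda(d\theta)\Big|>0 .$$

*Consequently, a stream with summable coefficients gives $W_2(\pi_\lambda,\pi)=O(\lambda)$ for all $U$ and all gradient-type $H$ satisfying Assumptions 2.1 and 2.2 if and only if it is pairwise reversible.*

We also return to the tracking problem of [2].

**Theorem 2.7.** *Let Assumptions 2.1 and 2.2 hold, and let $U$ be strongly convex. Let $p\ge2$ and $\beta(k)=O(k^{-\alpha})$ for some $\alpha>p/2$. Then there is $C$ such that, for all small $\lambda$,*

$$\sup_{n}\|\theta^\lambda_n-\overline\theta^\lambda_n\|_p\le C\sqrt\lambda .$$

This order is optimal, by the computation in Example 2.4 of [2] applied to i.i.d. signs. Combining (3) with (5) gives the cost of sampling.

**Corollary 2.8.** *Let Assumptions 2.1 and 2.2 hold and $\sum_k\beta(k)<\infty$. Put $\nu:=1$ in cases (ii) and (iii) of Theorem 2.5, and $\nu:=2$ in general. There are $c_1,c_2>0$ such that, for $0<\epsilon\le1/2$,*

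$$W_2(\mathrm{Law}(\theta_n^\lambda),\pi)\le\epsilon\quad\text{whenever}\quad\lambda=c_1\epsilon^{\nu},\ \ n\ge c_2\epsilon^{-\nu}\ln(1/\epsilon).$$

**Remark 2.9.** If $\beta(k)=O(k^{-\alpha})$ with any $\alpha>0$, then (5) gives, in case (i), the exponent

$$\min\{1,\ 1/2+\gamma,\ \alpha\},$$

up to logarithmic factors when the minimum is attained more than once. Section 6 shows that no larger exponent is valid on this class.

Since the constant in (5) does not depend on the stream, the stream may be changed with $\lambda$. For geometrically mixing data, keeping one observation in every $C|\ln\lambda|$ therefore restores the order $\lambda$ for every $H$ satisfying Assumption 2.2.

**Remark 2.10.** For dependent data, [2, 3] require about $\epsilon^{-2-\kappa}$ steps, for any $\kappa>0$, in the strongly convex case. The paper [7] obtains the rate $\sqrt\lambda$ in $W_1$ without convexity and suggests that this rate is optimal. All three assume that $H$ is Lipschitz. They allow unbounded gradient errors and use conditional $L$-mixing, so their hypotheses and ours are not nested.

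Discontinuous updates are treated in [6], for dependent data but without the Gaussian term, and in [19] for Langevin schemes with independent data; see also [10]. Both [6] and [19] impose Lipschitz continuity in an averaged sense. First-order bias for independent data and regular $H$ is studied in [21, 15, 17]. A bias of order $\lambda$ caused by Markovian data is known in linear stochastic approximation [13]. We know of no earlier result exhibiting the threshold $\gamma=1/2$ or the criterion of Theorem 2.6.

**Remark 2.11.** Several ideas come from elsewhere. The field $v_\lambda$ is a discrete counterpart of the stochastic Stokes drift [14], and the travelling waves of Section 6 are modelled on that effect. Girsanov's theorem and heat kernel smoothing are established tools for Euler schemes with irregular drift [8, 4]. Lemma 4.3 follows the argument of [12]. Limiting laws for (1) in a random environment were obtained in [16].

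## 3 Absolute regularity

For $k\ge1$, let $\beta(k)$ be the total variation distance, normalized to lie in $[0,1]$, between the law of $((X_j)_{j\le0},(X_j)_{j\ge k})$ and the product of its two marginals. This sequence is nonincreasing. The following is immediate from the definition.

**Lemma 3.1.** *Let $\Phi$ be a measurable function of two sequences, with $|\Phi|\le M$ everywhere. Suppose that $\Phi$ has mean zero when its arguments are independent copies of $(X_j)_{j\le n}$ and $(X_j)_{j\ge n+k}$. Then*

$$\big|E\Phi\big((X_j)_{j\le n},(X_j)_{j\ge n+k}\big)\big|\le2M\beta(k).$$

From now on $\lambda\le\lambda_0\le1/2$, and $\lambda_0$ is decreased finitely many times. The constants $c,C$ never depend on $\lambda$.

**Lemma 3.2.** *For $c>0$, put $\delta_k:=\sqrt{\lambda/k}\,e^{-c\lambda k}$ and $\eta:=\sqrt\lambda+\sum_{k\ge1}\delta_k\beta(k)$. Then*

$$\eta^2+\sum_{k,l\ge1}\delta_k\delta_l\,\beta(k\vee l)+\sum_{k>T}\delta_k\beta(k)\le Cr_\lambda .$$

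*Proof.* Monotonicity gives $\beta(T)\le r_\lambda$, and hence $\lambda\sum_{k\ge1}\beta(k)e^{-c\lambda k}\le Cr_\lambda$. This bounds the last sum, since $\delta_k\le\lambda e^{-c\lambda k}$ for $k>T$. It also bounds the double sum, since $\sum_{l\le k}\delta_l\le2\sqrt{\lambda k}$. For $\eta^2$, use $\beta(k)\beta(l)\le\beta(k\vee l)$. □

We also need Proposition 4 of [9]. For centred real random variables $Y_j\in L^p$, $p\ge2$, with natural filtration $(\mathcal M_j)$, it states that

$$\Big\|\sum_{j=1}^nY_j\Big\|_p^2\le2p\sum_{i=1}^n\max_{i\le l\le n}\Big\|Y_i\sum_{k=i}^lE[Y_k|\mathcal M_i]\Big\|_{p/2}.\tag{6}$$

*Proof of Theorem 2.7.* We work on blocks of length $T$, as in [2]. A change of measure takes the place of continuity. Fix $n_0\geq0$ and $n\le T$, and define

$$z_0:=\theta^\lambda_{n_0},\qquad z_j:=z_{j-1}-\lambda h(z_{j-1})+\sqrt{2\lambda}\,\xi_{n_0+j},\qquad Y_j:=G(z_{j-1},X_{n_0+j}).$$

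Let $\mathcal F_i$ be generated by $\theta_0$, all the $\xi_j$, and $(X_j)_{j\le n_0+i}$. Every $z_j$ is $\mathcal F_0$-measurable. Condition on $\theta_0$ and the $\xi_j$, and apply Lemma 3.1 to a coordinate of $Y_k$ multiplied by the sign of its $\mathcal F_i$-conditional expectation. This gives

$$\|E[Y_k|\mathcal F_i]\|_1\le C\beta(k-i),\qquad 0\le i<k.$$

Choose $p_1\in(p,2\alpha)$. Since $Y_k$ is bounded,

$$\|E[Y_k-EY_k|\mathcal F_i]\|_{p_1/2}\le C\beta(k-i)^{2/p_1},$$

which is summable in $k$. Also $\sum_k|EY_k|\le C$. Applying (6) to each coordinate of $Y_j-EY_j$, we get $\|\sum_{j\le n}Y_j\|_{p_1}\le C\sqrt T$.

Now set

$$\Lambda:=\exp\Big(-\sqrt{\lambda/2}\sum_{j\le n}Y_j\cdot\xi_{n_0+j}-\frac\lambda4\sum_{j\le n}|Y_j|^2\Big).$$

Then $E\Lambda^q\le e^{q^2K^2/4}$ for $q\ge1$. Under $\Lambda\,dP$, and given $(X,\theta_{n_0}^\lambda)$, the vectors $\xi_{n_0+j}+\sqrt{\lambda/2}\,Y_j$, $j\le n$, are i.i.d. standard Gaussian. Under this measure $z$ therefore follows (1). By Hölder's inequality,

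$$E\Big|\sum_{j\le n}G(\theta^\lambda_{n_0+j-1},X_{n_0+j})\Big|^p=E\Big[\Lambda\Big|\sum_{j\le n}Y_j\Big|^p\Big]\le CT^{p/2}.$$

Subtracting the two recursions gives

$$\|\theta^\lambda_{n_0+n}-z_n\|_p\le\lambda L\sum_{j<n}\|\theta^\lambda_{n_0+j}-z_j\|_p+C\sqrt\lambda .$$

By Gronwall's lemma the left side is at most $C\sqrt\lambda$. By strong convexity, $\theta\mapsto\theta-\lambda h(\theta)$ is $e^{-c\lambda}$-Lipschitz for small $\lambda$. Hence

$$\|\theta^\lambda_{n_0+n}-\overline\theta^\lambda_{n_0+n}\|_p\le e^{-c\lambda n}\|\theta^\lambda_{n_0}-\overline\theta^\lambda_{n_0}\|_p+C\sqrt\lambda .$$

Iterating over blocks, with $\lambda T\ge1/2$, finishes the proof. □

## 4 Ergodic properties for frozen data

In this section $x_1,x_2,\ldots$ is an arbitrary deterministic sequence. No constant depends on it.

Let $Z$ be the stationary solution of $dZ_t=-h(Z_t)dt+\sqrt2\,dB_t$, taken independent of $X$. It is reversible, with marginal $\pi$ and semigroup $S_t$. We first collect standard consequences of Assumption 2.1.

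The measure $\pi$ has Gaussian tails and satisfies a logarithmic Sobolev inequality [5, 18]. For the latter one may assume $U$ smooth, since symmetric mollification changes it by a bounded function. Thus $S_t$ is hypercontractive and has a spectral gap, and $\pi$ satisfies Talagrand's inequality [1, 20]. This gives $W_2(\pi_\lambda,\pi)\le C\mathcal D_\lambda$.

The Bismut–Elworthy–Li formula [11] gives $|\nabla S_tf|\le Ct^{-1/2}(S_t|f|^p)^{1/p}$ for $t\le1$ and $p>1$. Together with the spectral gap and interpolation, this yields

$$\|\nabla S_tf\|_p\le Ct^{-1/2}e^{-ct}\|f\|_p,\qquad t>0,\quad p\in\{4/3,2\}.\tag{7}$$

We use this value of $c$ in Lemma 3.2.

Write $\|\varphi\|_{H^1}:=\|\varphi\|_2+\|\nabla\varphi\|_2$. The integrated Bochner formula gives $\|\nabla^2u\|_2^2\le\|\mathcal Lu\|_2^2+L\|\nabla u\|_2^2$, first on the core $C_c^\infty$ and then on the domain of $\mathcal L$. Hence

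$$\|\nabla u_f\|_{H^1}\le C\|f\|_2.\tag{8}$$

Finally, for $s\le1$ and $p<\infty$,

$$\|S_s\varphi-\varphi\|_2\le\|\varphi(Z_s)-\varphi(Z_0)\|_2\le\sqrt{2s}\,\|\nabla\varphi\|_2,\qquad\|Z_s-Z_0\|_p\le C_p\sqrt s.\tag{9}$$

Let $R_x\rho$ be the density with respect to $\pi$ obtained from $\rho\,d\pi$ by one step of (1) with datum $x$. This defines a linear operator on $L^1(\pi)$. Put $R_{1:n}:=R_{x_n}\cdots R_{x_1}$. For $j\lambda\le s<(j+1)\lambda$, define

$$\zeta_s:=h(Z_s)-H(Z_{j\lambda},x_{j+1}),\qquad N_s:=\exp\Big(\frac1{\sqrt2}\int_0^s\zeta_t\cdot dB_t-\frac14\int_0^s|\zeta_t|^2dt\Big).$$

**Lemma 4.1.** *Fix $2\le p<\infty$ and $t_0\ge1$. For small $\lambda$, $N$ is a martingale on $[0,t_0]$, and on this interval*

$$\|N_s\|_p+\|\zeta_s\|_p\le C,\qquad\|N_s-1\|_p\le C\sqrt s.$$

*Moreover, for $n\lambda\le t_0$, $\rho\in L^1(\pi)$ and bounded $g$,*

$$\langle R_{1:n}\rho,g\rangle=E[\rho(Z_0)N_{n\lambda}\,g(Z_{n\lambda})].\tag{10}$$

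*Proof.* We have $|\zeta_s|\le K+L|Z_s-Z_{j\lambda}|$ and

$$|Z_s-Z_0|^2\le2s\int_0^s|h(Z_t)|^2dt+4|B_s|^2.$$

Fix $\kappa>0$. Stationarity, the Gaussian tails of $\pi$ and Jensen's inequality show that, for small $\lambda$,

$$E\exp\Big(\kappa\int_0^{t_0}|\zeta_s|^2ds\Big)\le\sup_sE e^{\kappa t_0|\zeta_s|^2}\le C.$$

Thus Novikov's condition holds, and $EN_s^p\le E^{1/2}\exp(p^2\int_0^{t_0}|\zeta_t|^2dt)\le C$. The bound on $N_s-1$ follows from $dN=2^{-1/2}N\zeta\cdot dB$, the Burkholder–Davis–Gundy inequality and the preceding bounds with exponent $2p$.

By Girsanov's theorem, the weight $N$ changes the drift of $Z$ to $-H(Z_{j\lambda},x_{j+1})$. This proves (10). □

**Lemma 4.2.** $\sup_n\|R_{1:n}1\|_8\le C$.

*Proof.* Fix $q\in(1,16/15)$. By hypercontractivity there is $t_1\geq1$ such that $S_t:L^{16/(15q)}\to L^2$ is a contraction for $t\ge t_1$. Let $n_1:=\lceil t_1/\lambda\rceil$, and let $\rho$ be a probability density. By (10) and Hölder's inequality,

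$$|\langle R_{1:n_1}\rho,g\rangle|\le C\langle\rho^q,S_{n_1\lambda}|g|^q\rangle^{1/q}\le C\|\rho\|_{2q}\|g\|_{16/15}.$$

Since $\|\rho\|_1=1$, duality and interpolation give

$$\|R_{1:n_1}\rho\|_{16}\le C\|\rho\|_4\le C\|\rho\|_{16}^{4/5}.$$

The $L^{16}$-norms therefore stay bounded along multiples of $n_1$. For $n\le n_1$, (10) and Hölder's inequality give $\|R_{1:n}\rho\|_8\le C\|\rho\|_{16}$, which covers the intermediate times. □

**Lemma 4.3.** *Let $\mu_n,\mu_n'$ be the laws of (1) with data $x_1,x_2,\ldots$ and initial laws $\mu_0,\mu_0'$. Then*

$$\int(1+|\theta|^2)\,d|\mu_n-\mu'_n|\le Ce^{-c\lambda n}\int(1+|\theta|^2)\,d(\mu_0+\mu_0').$$

*Proof.* Let $V(\theta):=|\theta|^2$. For small $\lambda$, one step maps $V$ to a function bounded by $(1-a\lambda)V+C\lambda$. Every $T$-step kernel $\Pi$ thus satisfies $\Pi V\le\vartheta V+C_0$, where $\vartheta:=e^{-a/2}$.

Put $V_0:=4C_0/(1-\vartheta)$, and suppose that $\overline V:=V(\theta)+V(\theta')\le V_0$. Add $(1-k/T)(\theta'-\theta)$ to the $k$-th state of the chain started at $\theta$. The shifted chain starts at $\theta'$ and has law $\Pi(\theta,\cdot)$ at time $T$. Its Gaussian transitions have the same covariance as those of (1), and their means differ by at most $\lambda((L+2)|\theta-\theta'|+2K)$.

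The relative entropy of $\Pi(\theta,\cdot)$ with respect to $\Pi(\theta',\cdot)$ is therefore bounded by a constant. By the Bretagnolle–Huber inequality, their total variation distance is at most $1-\epsilon_0$ for some constant $\epsilon_0>0$.

With $\kappa:=\epsilon_0/(2C_0)$, we obtain

$$\int(1+\kappa V)\,d|\Pi(\theta,\cdot)-\Pi(\theta',\cdot)|\le\begin{cases}2-\epsilon_0+\kappa\vartheta\overline V,&\overline V\le V_0,\\ 2+\kappa\overline V(1+\vartheta)/2,&\overline V>V_0.\end{cases}$$

Both bounds are at most $(1-c)(2+\kappa\overline V)$. Integrating over the positive and negative parts of a signed measure $\mu$ of mass zero, we see that $\Pi$ contracts $\int(1+\kappa V)\,d|\mu|$ by the factor $1-c$. The final incomplete block costs only a constant factor. □

Next we compare one step of the scheme with one step of the diffusion. Put $D_x:=R_x-S_\lambda$.

**Lemma 4.4.** *Let $q\in\{2,4\}$, $\rho\in L^{2q}(\pi)$ and $g\in L^{q/(q-1)}(\pi)$. With $x_1=x$,*

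$$\langle D_x\rho,g\rangle=\int_0^\lambda E\big[\rho(Z_0)N_s\,\zeta_s\cdot\nabla S_{\lambda-s}g(Z_s)\big]\,ds.\tag{11}$$

*Furthermore, for $k\ge1$,*

$$\|S_{(k-1)\lambda}D_x\rho\|_q\le C\delta_k\|\rho\|_{2q}.\tag{12}$$

*Proof.* For $g\in C_c^\infty$, the process $S_{\lambda-s}g(Z_s)$ is a martingale with differential $\sqrt2\,\nabla S_{\lambda-s}g(Z_s)\cdot dB_s$. Taking its covariation with $N$ in (10) gives (11). The formula extends by density, using (7) and Lemma 4.1.

Apply (11) to $S_{(k-1)\lambda}g$ and use Hölder's inequality. Since $\int_{(k-1)\lambda}^{k\lambda}t^{-1/2}e^{-ct}dt\le C\delta_k$, we get (12). □

The last lemma of this section identifies the ripple left by a single observation.

**Lemma 4.5.** *For $1\le k\le T$,*

$$\|S_{(k-1)\lambda}D_x1-\lambda\operatorname{div}P_{k\lambda}G_x\|_2\le C\lambda .$$

*Proof.* Let $W:=\sqrt{2\lambda}\,\xi_1$. Writing out the Gaussian transition density gives $R_x1(y)=Ee^F$, where

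$$F=U(y)-U(y+W)+\tfrac12W\cdot H(y+W,x)-\tfrac\lambda4|H(y+W,x)|^2.$$

Put $F_1:=\frac12W\cdot(G_x(y+W)-h(y))$ and $Q:=1+|y|^2+|\xi_1|^2$. As $h$ is Lipschitz and $G$ is bounded, $|F-F_1|\le C\lambda Q$ and $|F|\le C\sqrt\lambda\,Q$. Hence

$$|e^F-1-F_1|\le C\lambda Q^2e^{C\sqrt\lambda Q}.$$

For small $\lambda$ the right side has $L^2(\pi\otimes P)$-norm at most $C\lambda$. Differentiating the heat kernel shows that $EF_1=\lambda\operatorname{div}P_\lambda G_x(y)$. This settles the case $k=1$.

Now let $t:=k\lambda\le1$ and $g_s:=\operatorname{div}P_sG_x$. This function is smooth, $|g_s|\le Cs^{-1/2}$, and $\partial_sg_s=\Delta g_s$. Duhamel's formula gives

$$g_t-S_{t-\lambda}g_\lambda=\int_\lambda^tS_{t-s}(h\cdot\nabla g_s)\,ds.$$

For $f\in L^2(\pi)$, integration by parts yields

$$\langle h\cdot\nabla g_s,S_{t-s}f\rangle=-\big\langle g_s,\ h\cdot\nabla S_{t-s}f+(\operatorname{div}h-|h|^2)S_{t-s}f\big\rangle .$$

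By (7), this is at most $Cs^{-1/2}(t-s)^{-1/2}\|f\|_2$ in absolute value. Integrating in $s$, we find $\|g_t-S_{t-\lambda}g_\lambda\|_2\le C$. Together with the case $k=1$, this proves the lemma. □

## 5 The bias of the limiting law

We now insert the random data. By Lemmas 4.2 and 4.3, the limit

$$\rho_n:=\lim_{j\to\infty}R_{X_n}\cdots R_{X_{n-j}}1$$

exists in $L^1(\pi)$ for every realization of the stream. It is a fixed measurable function of $(X_j)_{j\le n}$, and it satisfies

$$\rho_n=R_{X_n}\rho_{n-1},\qquad\|\rho_n\|_8\le C.$$

Define $\overline\rho:=E\rho_0$ and $d\pi_\lambda:=\overline\rho\,d\pi$. We abbreviate $D_n:=D_{X_n}$ and $G_n:=G_{X_n}$.

Iterating $\rho_n=S_\lambda\rho_{n-1}+D_n\rho_{n-1}$ and using the spectral gap, we get

$$\rho_n=1+\sum_{k\ge1}S_{(k-1)\lambda}D_{n+1-k}\,\rho_{n-k}.\tag{13}$$

By (12), the $k$-th term has $L^4(\pi)$-norm at most $C\delta_k$. This holds for every realization, so Lemma 3.1 is applicable.

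For deterministic vector fields $\varphi$ and $0\le s<\lambda$, define

$$I(\varphi):=E\langle\rho_0,G_1\cdot\varphi\rangle,\qquad J_s(\varphi):=E\big[\rho_0(Z_0)N_s\,\zeta_s\cdot\varphi(Z_s)\big].$$

Here $N$ and $\zeta$ are built with $x_1=X_1$, so that $\zeta_s=h(Z_s)-h(Z_0)-G_1(Z_0)$. Taking expectations in (13), and using stationarity and (11), we obtain

$$\langle\overline\rho-1,f\rangle=\sum_{k\ge1}\int_0^\lambda J_s(\nabla S_{k\lambda-s}f)\,ds.\tag{14}$$

We first prove a crude estimate and then use it to find the leading term.

**Lemma 5.1.** *We have $|I(\varphi)|+|J_s(\varphi)|\le C\eta\|\varphi\|_{4/3}$ and $\|\overline\rho-1\|_4\le C\eta$.*

*Proof.* By (13), stationarity and $EG_1=0$,

$$I(\varphi)=\sum_{k\ge1}E\langle S_{(k-1)\lambda}D_0\rho_{-1},\,G_k\cdot\varphi\rangle.\tag{15}$$

The $k$-th integrand is bounded by $C\delta_k\|\varphi\|_{4/3}$. It has mean zero if $X_k$ is replaced by an independent copy. Lemma 3.1 now gives the bound on $I$.

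By Lemma 4.1 and (9), $\|N_s\zeta_s+G_1(Z_0)\|_8\le C\sqrt\lambda$. Hence

$$|J_s(\varphi)+I(S_s\varphi)|\le C\sqrt\lambda\,\|\varphi\|_{4/3},$$

which gives the bound on $J_s$. Inserting it in (14) and using (7), we get $|\langle\overline\rho-1,f\rangle|\le C\eta\|f\|_{4/3}$. □

**Lemma 5.2.** $|J_s(\varphi)+I(\varphi)|\le Cr_\lambda\|\varphi\|_{H^1}$.

*Proof.* Write $[h]:=h(Z_s)-h(Z_0)$ and $[\varphi]:=\varphi(Z_s)-\varphi(Z_0)$. We use three facts: $E[N_s-1|Z_0,X]=0$, the processes $Z$ and $X$ are independent, and $(Z_0,Z_s)$ is exchangeable. They give the identity

$$\begin{aligned}J_s(\varphi)+I(\varphi)={}&E\big[\rho_0(Z_0)(N_s-1)\,[h]\cdot\varphi(Z_s)\big]\\&+E\big[(\overline\rho-1)(Z_0)\,[h]\cdot\varphi(Z_s)\big]+\tfrac12E\big[[h]\cdot[\varphi]\big]\\&-E\big[\rho_0(Z_0)(N_s-1)\,G_1(Z_0)\cdot[\varphi]\big]-I(S_s\varphi-\varphi).\end{aligned}$$

Both $N_s-1$ and $[h]$ have $L^8$-norm at most $C\sqrt\lambda$. By Hölder's inequality and (9), the first, third and fourth terms are at most $C\lambda\|\varphi\|_{H^1}$ in absolute value. By Lemma 5.1 and (9), the other two are at most $C\eta\sqrt\lambda\,\|\varphi\|_{H^1}$. Finally, $\lambda\le\eta\sqrt\lambda\le\eta^2\le Cr_\lambda$. □

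**Lemma 5.3.** $|I(\varphi)+\int v_\lambda\cdot\varphi\,d\pi|\le Cr_\lambda\|\varphi\|_2$.

*Proof.* Let $A_l:=S_{(l-1)\lambda}D_{-l}\rho_{-l-1}$. This is a function of $(X_j)_{j\le-l}$, and $\|A_l\|_4\le C\delta_l$. By (13),

$$\rho_{-1}=1+(\overline\rho-1)+\sum_{l\ge1}(A_l-EA_l).$$

We substitute this in (15) and treat the three parts, starting with the last.

By (12) with $q=2$, the quantity

$$\langle S_{(k-1)\lambda}D_0(A_l-EA_l),\,G_k\cdot\varphi\rangle$$

is bounded by $C\delta_k\delta_l\|\varphi\|_2$. It has mean zero if $X_k$ is made independent of $(X_j)_{j\le0}$. It also has mean zero if $(X_j)_{j\le-l}$ is made independent of $(X_j)_{j\ge0}$. Applying Lemma 3.1 across the longer gap bounds its expectation by $C\delta_k\delta_l\beta(k\vee l)\|\varphi\|_2$. By Lemma 3.2, these bounds sum to at most $Cr_\lambda\|\varphi\|_2$.

By (12) and Lemmas 3.1 and 5.1, the part containing $\overline\rho-1$ contributes at most

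$$C\eta\sum_k\delta_k\beta(k)\,\|\varphi\|_2\le Cr_\lambda\|\varphi\|_2 .$$

There remains $\sum_kE\langle S_{(k-1)\lambda}D_01,G_k\cdot\varphi\rangle$. The terms with $k>T$ contribute at most $C\sum_{k>T}\delta_k\beta(k)\|\varphi\|_2\le Cr_\lambda\|\varphi\|_2$.

For $k\le T$, replace $S_{(k-1)\lambda}D_01$ by $\lambda\operatorname{div}P_{k\lambda}G_0$. The difference is a function of $X_0$, so Lemmas 4.5 and 3.1 bound the error by $C\lambda\beta(k)\|\varphi\|_2$. By (2), the resulting sum is $-\int v_\lambda\cdot\varphi\,d\pi$. □

*Proof of Theorem 2.4.* Apply Lemma 4.3, conditionally on $X$, to the initial laws $\mathrm{Law}(\theta_0)$ and $\rho_0\,d\pi$, and average over $X$. Since $W_2^2(\mu,\mu')\le2\int|\theta|^2d|\mu-\mu'|$ by Theorem 6.15 of [20], this proves (3).

For (4) we may assume $\pi(f)=0$. Put $u^s:=\lambda\sum_{k\ge1}S_{k\lambda-s}f$. Then (14) reads

$$\pi_\lambda(f)=\frac1\lambda\int_0^\lambda J_s(\nabla u^s)\,ds.$$

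With $\sigma:=1-s/\lambda\in(0,1]$, the spectral theorem gives

$$\|\nabla(u^s-u_f)\|_2\le\sqrt\lambda\,\|f\|_2\,\sup_{z>0}\sqrt z\,\Big|\frac{e^{-\sigma z}}{1-e^{-z}}-\frac1z\Big|\le C\sqrt{\lambda/\sigma}\,\|f\|_2 .$$

Indeed, the absolute value is at most $2$ for $z\le1$, and at most $2e^{-\sigma z}+1/z$ for $z\geq1$.

Since $\sigma^{-1/2}$ is integrable, Lemma 5.1 allows us to replace $u^s$ by $u_f$ at the cost $C\eta\sqrt\lambda\,\|f\|_2\le Cr_\lambda\|f\|_2$. Lemmas 5.2 and 5.3 with $\varphi=\nabla u_f$, together with (8), now give (4). □

*Proof of Theorem 2.5.* Let $\|f\|_2\le1$, and let $\psi$ be the product of $\nabla u_f$ with the Lebesgue density of $\pi$. In this proof all integrals, and the norm $\|\cdot\|_{L^1}$, refer to Lebesgue measure. By (8) and the Cauchy–Schwarz inequality,

$$\|\psi\|_{L^1}+\|\nabla\psi\|_{L^1}\le C.$$

For $0<t\le1$, define

$$\Gamma_t(x,x'):=\int(\operatorname{div}P_tG_x)\,(G_{x'}\cdot\psi)\,d\theta.$$

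Then $\int v_\lambda\cdot\nabla u_f\,d\pi=-\lambda\sum_{k=1}^TE\Gamma_{k\lambda}(X_0,X_k)$, and $\Gamma_t$ has mean zero for independent arguments.

By (4) and Lemma 3.1, it suffices to prove $|\Gamma_t|\le Cw(t)$ in cases (i) and (ii). In case (iii), pairwise reversibility means that it suffices to bound $\Gamma_t(x,x')+\Gamma_t(x',x)$ by a constant.

(i) Put $g:=G_{x'}\cdot\psi$. Then $\|g(\cdot+y)-g\|_{L^1}\le C(|y|^\gamma+|y|)$. Derivatives of the heat kernel integrate to zero, so

$$\|\nabla P_tg\|_{L^1}\le Ct^{(\gamma-1)/2},\qquad|\nabla^2P_tG_x|\le Ct^{\gamma/2-1}.$$

It follows that

$$|\partial_t\Gamma_t|=\Big|\int\nabla\operatorname{div}P_{t/2}G_x\cdot\nabla P_{t/2}g\,d\theta\Big|\le Ct^{\gamma-3/2}.$$

As $|\Gamma_1|\le C$, integration over $[t,1]$ gives the claim.

(ii) The function $P_tG_x^i$ is an average of translates of $G^i_x$. Hence $|\partial_iP_tG_x^i|$ has integral at most $M$ over every unit segment parallel to $e_i$. On almost every such segment, the essential supremum of $|\psi|$ is at most the integral of $|\psi|+|\partial_i\psi|$ over the segment. Partition each line into unit segments and use Fubini's theorem. This gives

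$$|\Gamma_t|\le KM\sum_{i=1}^d\big(\|\psi\|_{L^1}+\|\partial_i\psi\|_{L^1}\big)\le C.$$

(iii) Put $A:=P_{t/2}G_x$ and $A':=P_{t/2}G_{x'}$. Then

$$\Gamma_t(x,x')=\int(\operatorname{div}A)\,P_{t/2}(G_{x'}\cdot\psi)\,d\theta.$$

We have $|\operatorname{div}A|\le Ct^{-1/2}$ and

$$\|P_{t/2}(G_{x'}\cdot\psi)-A'\cdot\psi\|_{L^1}\le C\sqrt t\,\|\nabla\psi\|_{L^1}.$$

Up to a bounded error, $\Gamma_t(x,x')+\Gamma_t(x',x)$ therefore equals

$$\int(A'\operatorname{div}A+A\operatorname{div}A')\cdot\psi\,d\theta.$$

Both $A$ and $A'$ are smooth gradient fields, so their Jacobians are symmetric. Consequently

$$A'\operatorname{div}A+A\operatorname{div}A'=\operatorname{div}\big(A\otimes A'+A'\otimes A-(A\cdot A')\,\mathrm{Id}\big).$$

The matrix on the right is bounded uniformly in $t$. One integration by parts bounds the integral by $C\|\nabla\psi\|_{L^1}$. □

## 6 Examples

Let $d=1$ and $U(\theta)=\theta^2/2$. Take bounded measurable $f_1,f_2:\mathbb R^m\to\mathbb R$ with $Ef_i(X_0)=0$. For $R\ge2$ and $0<\gamma\le1/2$, put $\omega_j:=R^j$ and

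$$G(\theta,x):=\sum_{j\ge1}\omega_j^{-\gamma}\big(f_1(x)\cos\omega_j\theta+f_2(x)\sin\omega_j\theta\big).\tag{16}$$

This Weierstrass series is bounded, centred and $\gamma$-Hölder in $\theta$, uniformly in $x$. Define

$$c_k:=E[f_1(X_0)f_2(X_k)-f_2(X_0)f_1(X_k)],\qquad\Psi(\tau):=\sum_{k\ge1}c_ke^{-k\tau}.$$

**Lemma 6.1.** *If $\sum_k\beta(k)<\infty$, then*

$$\int\theta\,\pi_\lambda(d\theta)=\frac\lambda2\sum_{j\ge1}\omega_j^{1-2\gamma}\,\Psi(\lambda\omega_j^2)+O(\lambda).\tag{17}$$

*Proof.* For $f(\theta)=\theta$ we have $u_f=f$. By (4), the left side is $\int v_\lambda\,d\pi+O(\lambda)$. Also

$$(P_tG_x)'(\theta)=\sum_j\omega_j^{1-\gamma}e^{-t\omega_j^2}\big(f_2(x)\cos\omega_j\theta-f_1(x)\sin\omega_j\theta\big).$$

Multiply this series at $x=X_0$ by (16) at $x=X_k$. Consider a product of two of the trigonometric functions, with frequencies $\omega_j$ and $\omega_l$. Its $\pi$-integral is $1/2$ if the two functions coincide and $0$ otherwise, up to an error of at most $e^{-(\omega_j\vee\omega_l)^2/8}$. These errors remain summable over $j,l$ after multiplication by $\omega_j$. All the covariances involved are $O(\beta(k))$. Hence, uniformly in $t>0$,

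$$E\int G_{X_k}\,(P_tG_{X_0})'\,d\pi=-\frac{c_k}2\sum_j\omega_j^{1-2\gamma}e^{-t\omega_j^2}+O(\beta(k)).$$

Insert this in (2). Extending the sum to $k>T$ costs $O(\lambda)$, because $k\lambda>1$ in that range. □

*Proof of Theorem 2.6.* There are $k\geq1$ and Borel sets $A,A'$ such that

$$P(X_0\in A,X_k\in A')\ne P(X_0\in A',X_k\in A).$$

Let $f_1,f_2$ be their centred indicators. Then $c_k\neq0$, so $\Psi(\tau_0)\ne0$ for some $\tau_0>0$. Moreover, $|\Psi(\tau)|\le Ce^{-\tau}$.

Take $\lambda_j:=\tau_0R^{-2j}$. At this step size the sum in (17) equals $\omega_j^{1-2\gamma}(\Psi(\tau_0)+\epsilon_j)$, where

$$|\epsilon_j|\le C\sum_{i\ge1}\big(R^{-(1-2\gamma)i}+R^ie^{-\tau_0R^{2i}}\big)$$

and $C$ does not depend on $R$. Fix $R$ so large that this bound is below $|\Psi(\tau_0)|/2$. The main term of (17) then has modulus at least $c\lambda_j^{1/2+\gamma}$, which dominates the remainder. This proves the first assertion.

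In dimension one, every locally bounded Borel function is a.e. the derivative of a locally Lipschitz function. Also $W_2(\pi_\lambda,\pi)\ge|\int\theta\,d\pi_\lambda|$. The equivalence now follows from Theorem 2.5(iii). □

**Example 6.2.** Let $X$ be the stationary Markov chain on the cube roots of unity which, with equal probabilities, stays in place or moves one step counterclockwise. It mixes geometrically. Let $f_1,f_2$ be the real and imaginary parts, and let $R=2$.

Then $c_k=\operatorname{Im}z^k$ with $z=(1+i\sqrt3)/4$, and

$$\Psi(\tau)=\frac{e^{-\tau}\operatorname{Im}z}{|1-ze^{-\tau}|^2}\ge ce^{-\tau}.$$

All terms of the sum in (17) are positive. For all small $\lambda$, the mean of $\pi_\lambda$ is thus at least $c\lambda^{1/2+\gamma}$ if $\gamma<1/2$, and at least $c\lambda|\ln\lambda|$ if $\gamma=1/2$. The logarithm in Theorem 2.5 is therefore necessary. If the same $H$ is driven by the symmetric walk on these three points, then the target is unchanged and the bias is $O(\lambda)$.

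**Example 6.3.** The gradient structure in Theorem 2.5(iii) cannot be omitted. Let $d=2$, $U(\theta)=|\theta|^2/2$, and

$$G(\theta,x):=f_1(x)\sum_j\omega_j^{-\gamma}\big(\cos\omega_j\theta^{(1)},\ \sin\omega_j\theta^{(1)}\big).$$

The computation of Lemma 6.1 gives (17) for the mean of the second coordinate, now with $c_k=E[f_1(X_0)f_1(X_k)]$. For a stream with summable coefficients, reversible or not, the lower bound of Theorem 2.6 follows as soon as one of these covariances is nonzero.

**Example 6.4.** We show that the exponents $\alpha$ and $1$ in Remark 2.9 are needed. At each time $j\in\mathbb Z$, start an interval $[j,j+\ell_j)$ carrying a fair random sign, where $P(\ell_j>k)=(k+1)^{-1-\alpha}$ for $k\ge0$. All lengths and signs are independent. Let $X_n$ be the sign of the oldest interval containing $n$.

Unless an interval started by time $0$ contains $k$, the sequence $(X_n)_{n\ge k}$ is determined by the intervals started after time $0$. Hence $\beta(k)\le Ck^{-\alpha}$.

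The covariance $EX_0X_k$ is the probability that the same interval determines both values. This happens if exactly one interval started before $0$ contains $0$, and that interval also contains $k$. Hence $EX_0X_k\ge c(k+1)^{-\alpha}$.

For $H(\theta,x)=\theta+x$, $x=\pm1$, the second moment of $\pi_\lambda$ is

$$\frac2{2-\lambda}+\lambda^2\sum_{j,l\ge0}(1-\lambda)^{j+l}EX_jX_l\ \ge\ 1+c(\lambda+\lambda^\alpha),$$

as is seen by keeping the terms with $j,l<T$. Therefore $W_2(\pi_\lambda,\pi)\ge c\lambda^{\min\{1,\alpha\}}$.

## 7 Further questions

Three matters are left open.

1. Boundedness of $G$ is used to control the densities for every realization of the data. Under moment conditions alone, $\mathcal D_\lambda$ may be infinite, and (4) would have to be stated in a weaker norm.

2. Our constants depend on the dimension and on the logarithmic Sobolev constant of $\pi$. We have not tracked this dependence.

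3. The mean field is Lipschitz throughout. This usually fails for non-smooth losses when the data take finitely many values. We do not know whether the criterion of Theorem 2.6 remains valid in that setting.
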